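# Annealed Dual Sampling: Single Swaps as Strong as Multi-Swaps for k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search for k-means is cheap when both ends of a swap are sampled, as in the LSDS++ algorithm of Fan, Li and Li. However, single swaps are only known to reach a large constant approximation, and better local search guarantees have required exchanging many centers at once. We show that single sampled swaps suffice if they are accepted by the Metropolis rule.

In every metric space and for every fixed $s$, simulated annealing followed by one recentering step matches the locality gap of $s$-swap local search, up to $\epsilon$, in polynomial time. Together with a lower bound that holds for every cooling schedule, this shows that the approximation ratio of annealing is exactly 3 for metric k-median and 25 for metric k-means. For Euclidean k-means it is at most $9+\epsilon$, and in fixed dimension annealing is an approximation scheme. In fixed dimension annealing is also fast: $O(k\log\log k)$ steps after k-means++, as many as LSDS++ uses, come within $1+\epsilon$ of the best solution with $(1-\epsilon)k$ centers.

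## 1. Introduction

Choosing $k$ representatives for a dataset is a basic task in data analysis and vector quantization. Let $(X,d)$ be a metric space, $P$ a multiset of $n$ points of $X$, and $F\subseteq X$ a set of candidate centers. We look for a set $C\subseteq F$ of $k$ centers that minimizes

$$cost(P,C)=\sum_{x\in P}d(x,C)^z. \tag{1}$$

The problem is k-means for $z=2$ and k-median for $z=1$. We treat both, and write $opt_k$ for the minimum.

### 1.1. Local search for k-means

An *$s$-swap* exchanges at most $s$ centers for as many candidates. We say that $X$ has *$s$-swap locality gap at most $\rho$* if, for all finite $P,F$ and all $k$, every solution that no $s$-swap improves costs at most $\rho\cdot opt_k$. The following bounds are known.

- Every metric has gap at most $3+2/s$ for $z=1$ (Arya et al., 2004) and $(5+4/s)^2$ for $z=2$ (Gupta and Tangwongsan, 2008).
- A metric of doubling dimension $\dim$ has gap at most $1+\epsilon$ for some $s=s(\epsilon,\dim)$ (Friggstad et al., 2019).

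These proofs sum inequalities over the data points, so repeated points are allowed. For Euclidean k-means, Kanungo et al. (2004) obtain $25+\epsilon$ with single swaps and $9+\epsilon$ with large swaps. Cohen-Addad et al. (2019) give an approximation scheme in fixed dimension, and Bandyapadhyay and Varadarajan (2016) give one with $(1+\epsilon)k$ centers. The strong ratios all rely on large swaps, found by enumeration or by dynamic programming (Cohen-Addad, 2018).

### 1.2. Sampled swaps and annealing

The k-means++ seeding picks each center with probability proportional to its current cost ($D^z$-sampling). It is an $O(\log k)$-approximation in expectation (Arthur and Vassilvitskii, 2007). Lattanzi and Sohler (2019) add $O(k\log\log k)$ swaps in which the new center is sampled, and obtain a constant ratio. Choo et al. (2020) reduce the number of swaps. Beretta et al. (2023) bound the constant by 26.64, and reach $9+\epsilon$ with multi-swaps. LSDS++ (Fan et al., 2023) samples the outgoing center as well: it tries a uniformly random center and the center nearest to the new point.

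Once both ends are sampled, a swap is the proposal of a Markov chain, and accepting only improvements means running that chain at temperature zero. Positive temperature gives simulated annealing (Kirkpatrick et al., 1983), which has long been used to design quantizers (Zeger et al., 1992). Its general convergence theory (Hajek, 1988) does not give polynomial time.

Polynomial-time guarantees for annealing are known for matchings (Sasaki and Hajek, 1988) and spanning trees (Wegener, 2005). Closest to this paper, Liu et al. (2024) analyze slowly mixing chains through locally stationary distributions, and Skachkov and Dorn (2026) obtain approximation schemes from single-vertex Metropolis chains on minor-free graphs. We know of no earlier analysis in which annealing improves on the worst-case guarantee of greedy swaps for (1) in polynomial time.

### 1.3. Our algorithm, results, and techniques

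We study the following step, which we call *annealed dual sampling* (ADS).

**Algorithm 1** One step of ADS

Input: dataset $P$, candidates $F$, centers $C$, temperature $T$

1. Sample $q\in C$ and $p\in F\setminus C$ uniformly, and let $C'=C\setminus\{q\}\cup\{p\}$
2. $\Delta\leftarrow cost(P,C')-cost(P,C)$
3. **return** $C'$ with probability $\min\{1,e^{-\Delta/T}\}$, and $C$ otherwise

*Recentering* a solution replaces each center by the best candidate for its current cluster, as in one Lloyd step. We first state the results informally. The full statements are Theorems 3.4, 4.4 and 5.1.

**Theorem 1.1.** *If $X$ has $s$-swap locality gap at most $\rho$, then polynomially many ADS steps with geometric cooling, followed by recentering, give cost at most $(\rho+\epsilon)opt_k$. The ratio is therefore $3+\epsilon$ for metric k-median, $25+\epsilon$ for metric k-means, and $1+\epsilon$ in fixed doubling dimension. For Euclidean k-means in any dimension it is $9+\epsilon$.*

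**Theorem 1.2.** *In fixed dimension and for fixed $\epsilon$, k-means++ followed by $O(k\log\log k)$ ADS steps on sampled candidates gives $E[cost(P,C)]\le(1+\epsilon)\,opt_{\lfloor(1-\epsilon)k\rfloor}$. A step takes $O(n)$ expected time.*

**Theorem 1.3.** *The ratios 3 and 25 are tight. From a uniformly random start, no cooling schedule of polynomial length improves on them.*

Other methods give better polynomial-time ratios (Byrka et al., 2026; Anand et al., 2026; OpenAI, 2026), and near-linear time schemes in fixed dimension (Cohen-Addad et al., 2021). We do not improve on those. Our results determine what one sampled swap at a time can achieve.

**Analysis roadmap.** The chain need not mix. We use only that its typical state has no short improving path over a low barrier (Lemma 2.4). To apply this, the barrier of a useful multi-swap must be within a constant factor of its gain. With exactly $k$ centers, that can fail badly for the direct path.

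Two ideas resolve this. First, the path *borrows* a few cheap centers from elsewhere and returns them afterwards (Lemma 2.2). Second, every instance has a cost scale at which barriers are low and all but a controlled number of centers are anchored near optimal ones. Thermal noise in the anchored centers may cost far more than $opt_k$, but recentering removes it. For Theorem 1.2 we show that a constant fraction of certain random small windows contain an improving path, which brings the number of steps per round down to $O(k)$.

## 2. Preliminaries

We assume $2\le k<|F|$ and break ties by a fixed order on $F$. For $0\le a\le\ell$, $b\ge0$ and $0\le\gamma\le1$,

$$(a+b)^z\le2a^z+2b^z,\qquad (a+\gamma\ell)^z\le a^z+3\gamma\ell^z. \tag{2}$$

When $C$ is compared with a center set $G$, we write $c_x$ and $g_x$ for their members nearest to $x$, and put $\ell_x=d(x,C)+d(x,G)$.

For the point set under discussion, $gain(p)$ is the decrease in cost when $p$ is added to $C$, and $loss(q)$ is the increase when $q$ is removed. Checking each point separately shows that

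$$\text{swapping } q \text{ for } p \text{ lowers the cost by at least } gain(p)-loss(q). \tag{3}$$

### 2.1. Capture and reassignment cost

A point $g\in G$ is *captured* by its nearest center $\phi(g)\in C$. The triangle inequality gives

$$d(x,\phi(g_x))\le d(x,C)+2d(x,G). \tag{4}$$

The next lemma is the standard swap argument (Arya et al., 2004; Kanungo et al., 2004; Gupta and Tangwongsan, 2008), in a form that never removes a common center.

**Lemma 2.1.** *Let $|C|=|G|=k$ and $r=|C\setminus G|$. Suppose that no $s$-swap between $C\setminus G$ and $G\setminus C$ lowers $cost(Q,C)$ by $\tau$ or more. Then for every map $g:Q\to G$,*

$$cost(Q,C)\le\sum_{x\in Q}d(x,g(x))^z+\Big(1+\frac1s\Big)\sum_{x\in Q}\Big(d(x,\phi(g(x)))^z-d(x,C)^z\Big)+r\tau .$$

*In particular, $cost(Q,C)\le82\,cost(Q,G)+2r\tau$.*

*Proof.* Call a center of $C\setminus G$ lonely if it captures nothing. For each center of $C\setminus G$ that captures $t\in[1,s]$ points, swap it and $t-1$ unused lonely centers for those points, with weight 1.

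Suppose $a$ points of $G\setminus C$ remain. At most $a/(s+1)$ centers of $C\setminus G$ capture more than $s$ points, so counting shows that $b\ge as/(s+1)$ lonely centers remain. Swap each remaining point for each remaining lonely center, with weight $1/b$.

Every point of $G\setminus C$ is now inserted with weight 1, every center is removed with weight at most $1+1/s$, and the total weight is at most $r$. A swap that does not insert $g(x)$ keeps $\phi(g(x))$. Send $x$ to $g(x)$ when that point is inserted, and otherwise to $\phi(g(x))$ when $c_x$ is removed. Summing over the swaps gives the inequality, since $d(x,g(x))\ge d(x,C)$ when $g(x)\in C$.

For the last claim take $g(x)=g_x$. By (4), each term of the second sum is at most $\frac14d(x,C)^z+20\,d(x,G)^z$. □

### 2.2. Barriers

The *swap graph* has the $k$-subsets of $F$ as states and the single swaps as edges. Its degree is $D=k(|F|-k)$.

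**Lemma 2.2.** *Let $C,C'$ be states with $t=|C\setminus C'|\ge1$ and $cost(Q,C')\le cost(Q,C)$.*

*(a) Some path of $t$ swaps from $C$ to $C'$ keeps $C\cap C'$ and has $cost(Q,\cdot)\le10t^2cost(Q,C)$ throughout.*

*(b) Let $G$ be a center set. Call a center of $C\cap C'$ spare if it is not the member of $C\cap C'$ nearest to any $g\in G$. There are $j'\ge k-t-|G|$ spare centers. If $j'\ge t$, then for at least half of the $t$-sets $B$ of spare centers there is a path of $2t$ swaps from $C$ to $C'$ along which*

$$cost(Q,\cdot)\le cost(Q,C)+\frac{2t}{j'}\big(16\,cost(Q,G)+4\,cost(Q,C)\big).$$

*Each swap of this path exchanges a member of $B$ and a member of $C\triangle C'$.*

*Proof.* (a) At the current state $C_i$, some $q\in C_i\setminus C'$ captures at most one point of $C'\setminus C_i$. Swap $q$ for that point, or for any point of $C'\setminus C_i$ if it captures none. Afterwards, every member of $C'$ is either open or still has its captor open. By (4), $d(x,C_{i+1})\le d(x,C_i)+2d(x,C')$. Hence $d(x,C_i)\le d(x,C)+2t\,d(x,C')$, and (2) gives the claim.

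(b) Swap $B$ for $C'\setminus C$ one center at a time, and then swap $C\setminus C'$ for $B$. Every state on this path contains $C\setminus B$ or $C'\setminus B$.

As $B$ is spare, $d(g,C\setminus B)=d(g,C)$ for all $g\in G$. So removing $B$ from $C$ affects only points with $c_x\in B$, and each of them then pays at most $2d(x,C)^z+8d(x,G)^z$. For a uniformly random $B$, a given point is affected with probability at most $t/j'$. The same holds for $C'$. Apply Markov's inequality to the sum of the two increases. □

### 2.3. Local stationarity

**Definition 2.3** (Escape)**.** An *$(H,\tau)$-escape* from $C$ is a path in the swap graph that starts at $C$, never exceeds cost $cost(P,C)+H$, and ends at cost at most $cost(P,C)-\tau$.

The next lemma combines the entropy argument of Liu et al. (2024) with a count of paths.

**Lemma 2.4.** *Run $N$ steps of ADS at temperature $T$ from a start of expected cost $U$.*

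*(a) The expected cost is at most $U+T|F|$ at all times.*

*(b) Let $C$ be the state at a uniformly random time in $\{0,\dots,N-1\}$. Let $\mathcal H$ be an independent random subgraph of the swap graph that contains each edge with probability at most $\beta$. Suppose that at most $S$ states lie within distance $l\le\infty$ of any state in $\mathcal H$. Then $C$ has an $(H,\tau)$-escape of length at most $l$ in $\mathcal H$ with probability at most*

$$S\big(e^{-\tau/T}+\beta De^{H/T}\xi\big),\qquad\text{where }\ \xi=\sqrt{\frac{2(U/T+|F|)}{N}}+\frac2N .$$

*Proof.* Let $\Gamma$ be the transition matrix and $\pi\propto e^{-cost/T}$. For adjacent states, $\pi(y)\Gamma(y,y')=\min\{\pi(y),\pi(y')\}/D$. Let $\nu_t$ be the law at time $t$. Reversibility gives

$$\mathrm{KL}(\nu_t\|\pi)-\mathrm{KL}(\nu_{t+1}\|\pi)=\mathrm{KL}\big(\nu_t(y)\Gamma(y,y')\,\big\|\,\nu_{t+1}(y')\Gamma(y',y)\big)\ge0 .$$

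Thus $E[cost]-T\cdot\mathrm{Ent}(\nu_t)$ never increases. The entropy lies in $[0,|F|]$, which proves (a).

We also have $\mathrm{KL}(\nu_0\|\pi)\le U/T+|F|$. Let $\nu$ be the law of $C$, and let $f(y,y')=|\nu(y)\Gamma(y,y')-\nu(y')\Gamma(y',y)|$. Apply Pinsker's inequality to the identity above and average over $t$. Shifting the time average by one step changes $\nu$ by at most $2/N$ in $\ell_1$. It follows that the sum of $f$ over all edges is at most $\xi$.

Let $h=\nu/\pi$, and let $y_0,\dots,y_e$ be an escape without repeated states. Then

$$\nu(y_0)\le\pi(y_0)h(y_e)+\pi(y_0)\sum_i|h(y_i)-h(y_{i+1})|\le e^{-\tau/T}\nu(y_e)+De^{H/T}\sum_if(y_i,y_{i+1}).$$

Fix $\mathcal H$ and sum this over the states that have an escape of length at most $l$ in $\mathcal H$, choosing one escape for each. Every end state and every edge is used at most $S$ times. Taking the expectation over $\mathcal H$ proves (b). □

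## 3. ADS Matches Multi-Swap Local Search

**Algorithm 2** Annealing with dual sampling

Input: $P$, $F$, initial centers $C_0$, integers $N,J$

1. $C\leftarrow C_0$
2. **for** $i=0$ **to** $J$: apply $N$ steps of ADS to $C$ at temperature $2^{-i}cost(P,C_0)$
3. **return** the best recentered clustering among the visited states

Let $O$ be an optimal solution with clusters $P_o$, and assume $opt=opt_k>0$. Fix $\eta\le1/100$ and put $K=\eta^{-z}$.

For $o\in O$ let $L_o=d(o,O\setminus\{o\})$, and call $|P_o|L_o^z$ the *price* of $o$. Let $m$ be the largest integer such that $m$ centers have price below $K\cdot opt/m$, with $m=0$ if there is none. The $m$ cheapest centers are *light* and the others are *heavy*. The scale of the instance is

$$u=opt/(m+1).$$

The light prices sum to at most $K\cdot opt$, and every heavy price is at least $Ku$. Set

$$\gamma=\frac{\eta^2}{10^8K},\qquad\tau=\frac{\eta\gamma^2}{1500}\,u,\qquad H=\frac{10^5s^3K}{\eta}\,u .$$

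Note that $H/\tau$ depends only on $s$, $\eta$ and $z$. **Until Section 3.3, $C$ is a state with no $(H,\tau)$-escape of length at most $2s$.**

A heavy center $o$ is *matched* if $|P_o|\,d(o,C)^z\le u$. Its nearest center $c_o\in C$ then lies within distance $\eta L_o$. It is *anchored* if, in addition, the open ball of radius $L_o/2$ around $o$ contains no other center of $C$. We then call $c_o$ an *anchor*. Anchors play the role of the isolated pairs of Cohen-Addad et al. (2019).

The *core* of an anchored center $o$ consists of the data points at distance less than $L_o/5$ from $o$. They are served by $o$ in $O$ and by $c_o$ in $C$. Let $Q$ be the data points outside all cores. Let $G$ be $O$ with each anchored $o$ replaced by $c_o$. For $x\in Q$ and anchored $o$,

$$|d(x,c_o)-d(x,o)|\le5\eta\,d(x,o). \tag{5}$$

Core points cannot become more expensive while the anchors stay open. So for every $C'$ that contains the anchors,

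$$cost(P,C')-cost(P,C)\le cost(Q,C')-cost(Q,C). \tag{6}$$

Recentering may move each anchor $c_o$ to $o$. By (5), the cost $rc(C)$ of the recentered clustering satisfies

$$rc(C)\le cost(P\setminus Q,O)+(1-5\eta)^{-2}cost(Q,C). \tag{7}$$

**Lemma 3.1.** *We have $|C\setminus G|\le740(m+1)$ and $cost(Q,C)\le200\,opt$.*

*Proof.* Let $b$ be the number of unmatched centers of $O$, including the light ones. Exactly $b$ centers of $C$ are not of the form $c_o$, and the open balls of radius $L_o/2$ are disjoint. So at most $b$ matched centers are not anchored, and $|C\setminus G|\le2b$.

No single swap gains $\tau$. Hence (6), Lemma 2.1 and (5) give $cost(Q,C)\le91\,opt+4b\tau$.

An unmatched heavy center $o$ has $P_o\subseteq Q$ and $u<|P_o|\,d(o,C)^z\le2\,cost(P_o,O)+2\,cost(P_o,C)$. Summing over these centers gives $(b-m)u\le184\,opt+8b\tau$. Since $\tau\le u/16$, we get $bu\le370\,opt$, and both claims follow. □

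**Lemma 3.2.** *Let $j=\lfloor\eta m/(9K)\rfloor$. Then $opt/(j+1)\le18Ku/\eta$. Some $G^-\subseteq G$ of size $k-j$ contains the anchors and satisfies*

$$cost(Q,G^-)\le(1+5\eta)^2\big(cost(Q,O)+\eta\,opt\big)\le2\,opt .$$

*Proof.* The first claim follows from $j+1\ge\max\{1,\eta m/(9K)\}$.

Join each center of $O$ to its nearest other center. No subgraph has more edges than vertices, so this graph is 3-colorable. Take a color class containing at least $m/3$ light centers.

Deleting one of these centers $o$ and sending $P_o$ to its nearest other center adds at most $cost(P_o,O)+2|P_o|L_o^z$ to the cost. These amounts sum to at most $3K\,opt$. The $j$ smallest therefore sum to at most $\eta\,opt$. Delete those $j$ centers and apply (5). □

**Lemma 3.3.** *No $s$-swap that keeps the anchors lowers $cost(Q,C)$ by $\tau$ or more.*

*Proof.* Suppose one does. If $j<2s$, the path of Lemma 2.2(a) raises $cost(Q,\cdot)$ by at most $2000s^2opt\le4000s^3opt/(j+1)$.

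If $j\ge2s$, apply Lemma 2.2(b) with $G^-$. The number of spare centers is at least $j-s\ge\max\{s,(j+1)/3\}$, and no anchor is spare. The path raises $cost(Q,\cdot)$ by at most $5000s\cdot opt/(j+1)$.

Both bounds are at most $H$, and both paths keep the anchors. By (6) the path is an $(H,\tau)$-escape, a contradiction. □

Now suppose that $X$ has $s$-swap locality gap at most $\rho\ge1$. We will show that

$$cost(Q,C)\le\rho\big(cost(Q,G^-)+\eta\,opt\big). \tag{8}$$

We use the filtering step of Friggstad et al. (2019). Scan $C\setminus G^-$ in nondecreasing order of $d(c,G^-)$. Call $c$ *crowded* if an earlier uncrowded center lies within distance $\gamma\,d(c,G^-)$ of it.

### 3.1. Case 1: more than $j$ centers are crowded

Define $\ell_x$ with respect to $G^-$. Then $\sum_{x\in Q}\ell_x^z\le404\,opt$. Removing a crowded center lengthens the connection of each of its points by at most $\gamma\ell_x$. By (2), some crowded $q$ has $loss(q)\le1212\gamma\,opt/(j+1)$ on $Q$.

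By Lemma 3.3 and (3), every $g\in G^-\setminus C$ has $gain(g)\le\tau+loss(q)$. There are at most $740(m+1)$ such points, so

$$cost(Q,C)-cost(Q,G^-)\le\sum_ggain(g)\le740(m+1)\Big(\tau+\frac{1212\cdot18\,\gamma Ku}{\eta}\Big)\le\eta\,opt .$$

This gives (8).

### 3.2. Case 2: at most $j$ centers are crowded

Let $G^*$ consist of $G^-$ and the crowded centers, so that $|G^*|\le k$. We build an instance in $X$ for which $C$ is an exact local optimum.

Its candidates are $F^*=C\cup G^*$. Its data are $Q$ together with a weighted point at each $c\in C$. Let $e_c=d(c,F^*\setminus\{c\})$.

- For $c\in C\cap G^*$, the weight exceeds $cost(Q,C)/e_c^z$.
- For $c\in C\setminus G^*$, the weight lies in $[\tau/e_c^z,\,2\tau/e_c^z]$.

We take the weights rational, so after scaling they are multiplicities.

A swap that removes a center of $C\cap G^*$ raises the cost. Any other $s$-swap keeps the anchors. It therefore gains less than $\tau$ on $Q$, by Lemma 3.3, and it loses at least $\tau$ on the new points. So $C$ is a local optimum.

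Two uncrowded centers $c,c'$ are more than $\gamma\max\{d(c,G^-),d(c',G^-)\}$ apart. Hence $e_c\ge\gamma\,d(c,G^*)$ for $c\in C\setminus G^*$. There are at most $741(m+1)$ such centers, so under $G^*$ the new points cost at most $1482(m+1)\tau/\gamma^2\le\eta\,opt$. Under $C$ they cost nothing. The locality gap now gives (8).

### 3.3. Putting parts together

**Theorem 3.4.** *Let $M\ge|F|$ be an integer with $cost(P,C_0)\le M\cdot opt_k$. Run Algorithm 2 with $N=M^a$ and $J=\lceil a\log_2M\rceil$.*

*(i) If $X$ has $s$-swap locality gap at most $\rho$, then for a suitable integer $a=a(s,\rho,\epsilon)$ the output costs at most $(\rho+\epsilon)opt_k$ with probability at least $1-1/M$.*

*(ii) Let $X$ be a Euclidean space of any dimension, $z=2$, and $F$ the set of averages of $t$ data points, with repetition allowed. For suitable $t=O(\epsilon^{-2})$ and $a=a(\epsilon)$, with probability at least $1-1/M$ the output costs at most $9+\epsilon$ times the optimum over all $k$-subsets of $X$.*

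*Proof.* If $opt=0$, then $C_0$ is optimal. Otherwise let $T^*=\tau/((4s+2)\ln M)$. The initial temperature lies in $[opt,M\cdot opt]$, and $m+1\le M$. So for large $a$, some stage has temperature $T\in(T^*/2,T^*]$. By Lemma 2.4(a), that stage starts with expected cost at most $(1+2M)\,cost(P,C_0)$.

Apply Lemma 2.4(b) to the whole swap graph, with $\beta=1$, $l=2s$ and $S=M^{4s}$. The first term is at most $M^{-2}$. The quantities $S$, $D$, $e^{H/T}$ and $U/T$ are bounded by constant powers of $M$, so the second term is also at most $M^{-2}$ for large $a$. With probability at least $1-1/M$, the algorithm therefore visits a state $C$ with no $(H,\tau)$-escape of length at most $2s$.

(i) By (7), (8) and Lemma 3.2, $rc(C)\le\rho(1+O(\eta))opt$. Take $\eta$ to be a small multiple of $\epsilon/\rho$.

(ii) Take $s=\lceil1/\eta\rceil$ and $t=\lceil\eta^{-2}\rceil$. The average of $t$ uniform samples from a cluster has expected cost $1+1/t$ times that of the centroid (Inaba et al., 1994). So $opt$ is within a factor $1+\eta^2$ of the unrestricted optimum. By the optimality of $O$, the centroid $\mu_o$ of $P_o$ also satisfies $|P_o|\,\|o-\mu_o\|^2\le\eta^2cost(P_o,O)$. Expanding the square then gives

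$$\sum_{x\in P_o}\|x-\phi(o)\|^2\le(1+\eta)\sum_{x\in P_o}\Big(\|x-o\|^2+\|o-\phi(o)\|^2\Big),$$

where $\|o-\phi(o)\|\le\|x-o\|+d(x,C)$.

For $x\in P_o\cap Q$, let $g(x)=c_o$ if $o$ is anchored and $g(x)=o$ otherwise. In the first case $\phi(g(x))=g(x)$, and in the second $P_o\subseteq Q$. Write $A=cost(Q,C)$ and $B=\sum_{x\in Q}\|x-g(x)\|^2$. Then

$$\sum_{x\in Q}\|x-\phi(g(x))\|^2\le(1+\eta)\big(B+(\sqrt A+\sqrt B)^2\big).$$

Lemmas 2.1, 3.1 and 3.3 now give $A\le3B+2\sqrt{AB}+O(\eta)opt$. Since $2\sqrt{AB}\le A/3+3B$, we get $A\le9B+O(\eta)opt$. Apply (5) and (7), and take $\eta$ to be a small multiple of $\epsilon$. □

The condition on $C_0$ is mild. By Lemma 2.1, a state of cost above $164\,opt$ has a swap that saves a $1/(4k)$ fraction of its cost. From any start with ratio $\alpha$, an expected $O(kD\log\alpha)$ preliminary steps at temperature zero therefore reach ratio 164.

## 4. ADS++: $O(k\log\log k)$ Steps in Fixed Dimension

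In this section $X$ has doubling dimension $\dim$, and centers may lie anywhere in $X$. The main examples are a Euclidean space and $X=P$. Fix $\epsilon\le1/14$, and put $\eta=\epsilon/33$ and $k'=\lfloor(1-\epsilon)k\rfloor$. A *constant* may depend on $\epsilon$ and $\dim$. The constants $\theta$ and $\Lambda$ are chosen in Section 4.3.

**Algorithm 3** ADS++

Input: dataset $P$, number of rounds $R$

1. $C\leftarrow$ k-means++ seeding$(P,k)$
2. **repeat** $R$ times, stopping if the cost is zero:
   - Order $C$ by farthest-first traversal. For each center $y$ except the first, let $r_y$ be its distance to the earlier centers.
   - Draw $\lceil k/\eta^2\rceil$ points $y$ independently by $D^z$-sampling, and let $r_y=d(y,C)$.
   - Let $F$ consist of $C$ and, for each $y$ above, an $(\eta^2r_y/4)$-net of the ball of radius $12r_y/\eta^2$ around $y$.
   - If $F\ne C$, run $\Lambda k$ steps of ADS at temperature $\theta\cdot cost(P,C)/k$, and replace $C$ by the cheapest state visited.
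3. **return** $C$

Each net has constant size, and in Euclidean space it can be a grid. Thus $|F|\le\kappa k$ for a constant $\kappa$. We analyze one round, with distances scaled so that it starts at cost $U=k$.

### 4.1. Candidates and regular states

**Lemma 4.1.** *If $opt_{k'}\le k$, then $F$ contains a set $G$ with $|G|\le k'$ and $E[cost(P,G)]\le opt_{k'}+\epsilon k$.*

*Proof.* Consider a center $o$ of an optimal $k'$-solution, with nonempty cluster $P_o$. Let

$$b_o=1+cost(P_o,\{o\})+cost(P_o,C),\qquad t=(b_o/|P_o|)^{1/z}.$$

Then $\sum_ob_o\le3k$. It suffices to replace $o$ by a candidate at expected extra cost at most $11\eta b_o$.

The center $a\in C$ nearest to $o$ has $d(o,a)\le2t$ and $cost(P_o,\{a\})\le6b_o$. Call a point $y$ of the algorithm *useful* if $\eta t/3\le r_y\le4t/\eta$ and $d(y,o)\le4t/\eta$. The net of a useful point contains a candidate within distance $\eta t$ of $o$. By Minkowski's inequality and (2), this candidate has extra cost at most $3\eta b_o$.

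Suppose first that some $a'\in C$ has $\eta t\le d(a,a')\le3t/\eta$. Consider the first center of the traversal together with the centers that have $r_y\ge\eta t/3$. This prefix covers $C$ within distance $\eta t/3$. Its members nearest to $a$ and to $a'$ are distinct, and the later of the two is useful.

Now suppose that there is no such $a'$. Call $x\in P_o$ near if $d(x,o)\le t/\eta$. A near point has $d(c_x,a)\le3t/\eta$, so $d(c_x,a)<\eta t$ and $d(x,a)\le d(x,C)+\eta t$. Every other point has $d(x,a)\le(1+2\eta)d(x,o)$.

Let $A$ be the set of near points with $d(x,C)\ge\eta t$. If $cost(A,C)\le\eta$, then $a$ has extra cost at most $4\eta+2\eta b_o+5\eta b_o\le11\eta b_o$. Otherwise some sample falls in $A$, and is useful, except with probability $e^{-1/\eta}\le\eta$. If none does, we use $a$. The expected extra cost is then at most $9\eta b_o$. □

Now fix $F$ and a set $G\subseteq F$ with $|G|\le k'$ and $cost(P,G)\le k$. Let $\lambda=24/\epsilon^2$. A state $C$ is *regular* if

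$$cost(P,C)\le2k/\epsilon\qquad\text{and}\qquad\sum_{p\in F}(gain(p)-\lambda)_+\le\epsilon k .$$

**Lemma 4.2.** *If $\theta$ and $1/\Lambda$ are small enough constants, the state at a uniformly random time of the round is regular with probability at least $1-2\epsilon$.*

*Proof.* By Lemma 2.4(a) the expected cost is at most $2k$, so the first condition fails with probability at most $\epsilon$.

Suppose it holds. At least $\epsilon k$ centers capture no point of $G$, and by (4) their losses sum to at most $12k/\epsilon$. So at least $\epsilon k/2$ centers have loss at most $\lambda$. By (3), the negative part of the next change in cost has expectation at least

$$\frac{\epsilon}{2\kappa k}\sum_p(gain(p)-\lambda)_+ .$$

The positive part has expectation at most $\theta$, because $\Delta e^{-\Delta/\theta}\le\theta$. The total change over the round is at least $-k$. Averaged over time, the negative part therefore has expectation at most $\theta+1/\Lambda$. Markov's inequality completes the proof once $\theta+1/\Lambda\le\epsilon^3/(2\kappa)$. □

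### 4.2. Escapes in random windows

**Lemma 4.3.** *There are constants $H,S,\beta_0,\pi_0>0$ and a random subgraph $\mathcal H$ of the swap graph, whose law does not depend on the state, with the following properties.*

- *Each edge lies in $\mathcal H$ with probability at most $\beta_0/D$.*
- *Each component of $\mathcal H$ has at most $S$ states.*
- *Every regular $C$ with $cost(P,C)>cost(P,G)+3\epsilon k$ has an $(H,\epsilon)$-escape in $\mathcal H$ with probability at least $\pi_0$.*

*Proof.* If $k$ is bounded by a constant, take the whole graph and apply Lemma 2.2(a) with any state $C'\supseteq G$. So assume that $k$ is large. We will choose a small constant $\gamma$, then a large constant $b$, then a large constant $L$.

**Step 1: pieces and portals.** We use the split tree of Talwar (2004). It is a random sequence of nested partitions $\mathcal P_i$ of $F$, running from singletons up to $\{F\}$, with three properties:

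- parts of $\mathcal P_i$ have diameter at most $2^i$;
- each of them is a union of $2^{O(\dim)}$ parts of $\mathcal P_{i-1}$;
- $\mathcal P_i$ separates $y$ from $y'$ with probability at most $2^{O(\dim)}d(y,y')/2^i$.

Following Cohen-Addad et al. (2021), call a pair $y,y'$ *badly cut* if it is separated at a level with $2^i>d(y,y')/\gamma$. This has probability at most $2^{O(\dim)}\gamma$.

The distinct parts form a tree with fewer than $2|F|$ nodes. Represent a leaf by its point, and any other node by the leftmost leaf below its second child (as in Arya et al., 1995). Each point then represents at most two nodes.

Let $h=\lceil2\log_2(1/\gamma)\rceil$. If an internal node $A$ has lowest level $i$, its *portals* are the representatives of the parts of $\mathcal P_{i-h}$ inside $A$. A leaf is its own portal. A node has constantly many portals. Distinct ancestors of a node have distinct lowest levels, so a point is a portal of at most $2h+1$ nodes.

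Working upward, delete at most $2|F|/b$ edges to split the tree into *pieces* of at most $2^{O(\dim)}b$ nodes. For a piece $B$, we also write $B$ for its set of leaves. When the edge above a node $A$ is deleted, both adjacent pieces receive the portals of $A$.

Let $W_B$ consist of $B$ and the portals it receives. Then $|W_B|\le w$ for a constant $w$, and each point lies in at most $4h+3$ of these sets. For large $b$, the number of pieces is between $|F|/w$ and $k$, and they receive at most $\epsilon k/4$ portals in total. We need one more property.

(∗) *If $y\in B$, $y'\notin B$, and the pair is not badly cut, then a portal received by $B$ lies within distance $\gamma\,d(y,y')$ of $y$ or of $y'$.*

Indeed, the tree path from $y$ to $y'$ leaves $B$ through a deleted edge. The lower node of that edge contains exactly one of the two points. If it is a leaf, we are done. Otherwise its lowest level $i$ satisfies $2^{i-h}\le\gamma^2\cdot d(y,y')/\gamma$, as required.

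**Step 2: one move per piece.** Fix $C$ as in the statement. Call $c\in C$ *bad* if $c$ and its nearest point of $G$ are badly cut. Let $N_B\subseteq W_B$ consist of $G\cap B$, the portals received by $B$, and the bad centers in $B$. By (∗), every $c\in C\cap B$ has $d(c,N_B)\le2d(c,G)$.

Put $n_B=|N_B|-|C\cap B|$. Let $\Delta_B$ be the sum over $x\in P$ of

$$\begin{cases}d(x,G)^z-d(x,C)^z&\text{if }c_x,g_x\in B,\\ (d(x,N_B)^z-d(x,C)^z)_+&\text{if }c_x\in B,\ g_x\notin B,\\ -(d(x,C)^z-d(x,G)^z)_+&\text{if }c_x\notin B,\ g_x\in B,\\ 0&\text{otherwise.}\end{cases}$$

For a set $I$ of pieces, let $C_I=(C\setminus\bigcup_{B\in I}B)\cup\bigcup_{B\in I}N_B$. Checking each point separately gives

$$cost(P,C_I)\le cost(P,C)+\sum_{B\in I}\Delta_B,\qquad|C_I|\le k+\sum_{B\in I}n_B. \tag{9}$$

A point $x$ contributes at most $d(x,G)^z-d(x,C)^z$, plus an error, to $\sum_B\Delta_B$. The error is always at most $9\ell_x^z$, since $d(x,N_B)\le3\ell_x$ for the piece containing $c_x$. If $c_x$ and $g_x$ are not badly cut, it is at most $3\gamma\ell_x^z$, by (∗) and (2).

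We have $\sum_x\ell_x^z\le6k/\epsilon$. So for small $\gamma$, with probability at least $1/2$, the total error is at most $\epsilon k$ and at most $\epsilon k/4$ centers are bad. Assume this event.

Let $\tilde\Delta_B=\max\{\Delta_B,-\lambda w\}$. Since $\Delta_B\ge-\sum_{g\in G\cap B}gain(g)$, regularity gives $\sum_B\tilde\Delta_B\le\sum_B\Delta_B+\epsilon k$. Hence

$$\sum_B\tilde\Delta_B\le-\epsilon k,\qquad\sum_Bn_B\le-\epsilon k/2 .$$

**Step 3: combining moves.** Draw a list $I$ of $L\ge2$ independent uniform pieces, and let $\delta=\epsilon/(2\lambda w)$. Each drawn $\tilde\Delta_B$ is at least $-\lambda w$ and has mean at most $-\epsilon$. By Markov's inequality, their sum is at most $-\epsilon L/2$ with probability at least $\delta$.

Each drawn $n_B$ lies in $[-w,w]$ and has mean at most $-\epsilon/2$. By Hoeffding's inequality, for large $L$ their sum is positive with probability at most $\delta/4$. For large $k$, a piece is drawn twice with probability at most $\delta/4$.

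So with probability at least $\delta/2$, (9) gives $|C_I|\le k$ and $cost(P,C_I)\le cost(P,C)-\epsilon$. Extend $C_I$ to a state $C'$ using centers of $C$. Then $C\triangle C'$ lies in $W=\bigcup_{B\in I}W_B$, which has at most $v=Lw$ points.

**Step 4: the subgraph.** Let $V$ be an independent uniform $v$-subset of $F$. Let $\mathcal H$ consist of all swaps between a member of $W$ and a member of $V$. This definition does not involve $C$. The components have at most $2^{2v}$ states. A given edge is present with probability at most $2(4h+3)v^2/|F|^2$, and $D\le|F|^2$.

Apply Lemma 2.2(b) to $C$, $C'$ and $G$. For large $k$ there are at least $\epsilon k/2$ spare centers. With probability at least $\frac12(\epsilon/(4\kappa))^v$, the set $V$ contains one of the sets provided by that lemma. The resulting path lies in $\mathcal H$ and raises the cost by at most $H=96v/\epsilon^2$. □

### 4.3. Putting parts together

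**Theorem 4.4.** *There are constants $\theta,\Lambda$ and a number of rounds $R=O(1+\log\log k)$ for which Algorithm 3 satisfies $E[cost(P,C)]\le(1+O(\epsilon))\,opt_{k'}$, where the constant in $O(\epsilon)$ is absolute. If $X$ is Euclidean or $X=P$, the expected running time is $O(nkR)$.*

*Proof.* Apply Lemma 2.4(b) to the subgraph of Lemma 4.3, with $l=\infty$. The probability that the state at a random time is regular and costs more than $cost(P,G)+3\epsilon k$ is at most

$$\frac S{\pi_0}\left(e^{-\epsilon/\theta}+\beta_0e^{H/\theta}\Big(\sqrt{\tfrac{2(1/\theta+\kappa)}{\Lambda}}+\tfrac2\Lambda\Big)\right).$$

Choose $\theta$ small and then $\Lambda$ large, so that this is at most $\epsilon$ and Lemma 4.2 applies. The cheapest visited state then costs at most $cost(P,G)+3\epsilon U$ with probability at least $1-3\epsilon$. It never costs more than $U$. So its expected cost is at most $cost(P,G)+6\epsilon U$, a bound that is trivial when $cost(P,G)>U$.

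Let $U_i$ be the unscaled cost after $i$ rounds. Lemma 4.1 gives

$$E[U_{i+1}]\le opt_{k'}+7\epsilon\,E[U_i],$$

the case $opt_{k'}>U_i$ again being trivial. Since $E[U_0]=O(\log k)\,opt_{k'}$ and $7\epsilon\le1/2$,

$$E[U_R]\le\frac{opt_{k'}}{1-7\epsilon}+2^{-R}\,O(\log k)\,opt_{k'} .$$

This proves the cost bound.

For the running time, store the nearest center of each point. A step computes $n$ distances to $p$, and $k$ distances for each point in the cluster of $q$. As Fan et al. (2023) observe, this cluster has expected size $n/k$ when $q$ is uniform. So a step takes $O(n)$ expected time. Building $F$ takes $O(nk)$ time per round. □

Rescaling $\epsilon$ gives Theorem 1.2.

## 5. A Matching Lower Bound

We take a bad instance for local search and duplicate its bad candidates many times. Cost then blocks the way to the optimum at low temperature, and entropy blocks it at high temperature. Chen et al. (2023) use duplication in a similar way for independent sets.

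**Theorem 5.1.** *For every $\epsilon>0$ there is $\delta>0$ such that, for all large $k$, some metric instance of size polynomial in $k$ has the following properties. Every state costs at most $121\,opt_k$. If ADS starts from a uniformly random state, with any temperatures, even adaptively chosen ones, then with probability $1-o(1)$ every state in the first $2^{\delta k}$ steps has $rc(C)\ge((2z+1)^z-\epsilon)\,opt_k$.*

*Proof.* Fix $a\in(2,2z+1)$. Put $A=a^z$, $B=(a+2)^z-a^z$ and $\delta=(B-A+1)/(2B)$. Then $0<\delta<1/2$, and $\delta\to0$ as $a\to2z+1$.

**The instance.** The data points are $x_{ij}$ for $i,j\in[k]$. Each column has one *good* candidate, joined to its $k$ points by edges of length 1. Each row has $k^{301}$ *row* candidates, joined to its $k$ points by edges of length $a$. We use the shortest-path metric.

A data point is at distance $a+2$ from the candidates of other rows, and $2a+1$ from those of other columns. Thus $opt_k=k^2$, and every state costs at most $121k^2$.

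Suppose a state has $\sigma<k$ good centers and $h\ge\sigma$ rows without a row center. Its cost is

$$k\sigma+(k-\sigma)(kA+hB).$$

In each row, the $k-\sigma$ points whose columns have no good center lie in one cluster. Any candidate serves them at cost at least $(k-\sigma-1)A$. Hence $rc(C)\ge k(k-\sigma-1)A$. Taking $a$ close to $2z+1$, it suffices to show that $\sigma$ stays at most $\delta k$. Initially $\sigma=0$ with probability $1-o(1)$.

**Single steps.** Let $1\le\sigma\le\delta k$. Moving a good center to an empty row changes the cost by $k(A-1-B)+(h+\sigma-1)B$. This is at most $49k$, and it is at most 0 if $h=\sigma$. Call a step *hot* if $T\ge k/(6\ln k)$, and *cold* otherwise. Given any history, the following hold.

1. A good candidate is proposed with probability at most $k^{-301}$.
2. A hot step lowers $\sigma$ with probability at least $e^{-49k/T}/(2k^2)\ge k^{-296}/2$.
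3. A swap between row candidates that raises $h$ costs at least $k$. So a cold step makes one with probability at most $k^{-6}$.
4. With probability at least $1/(2k^2)$, a step makes *progress*. If $h>\sigma$, this means moving a center from a row with several centers to an empty row. If $h=\sigma$, it means moving a good center to an empty row.

**Drift.** Consider a block of $k^4$ steps. If the events in items 1 and 3 do not occur, then $k$ progress steps suffice to lower $\sigma$. So with probability at least $1/2$, before $\sigma$ can rise, the block either lowers $\sigma$ or reaches a hot step.

Hence the first change of $\sigma$ in the block is a decrease with probability at least $k^{-296}/4$. It is an increase with probability at most $k^{-297}$. For large $k$, the next change of $\sigma$ is therefore an increase with probability at most $1/4$.

It follows that $3^\sigma$ is a supermartingale along these changes. An excursion that starts at $\sigma=1$ exceeds $\delta k$ with probability at most $3^{1-\delta k}$. A union bound over at most $2^{\delta k}$ excursions completes the proof. □

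## 6. Conclusion

With the Metropolis rule, one sampled swap per step attains the locality gap of multi-swap local search, and in general metrics it attains nothing better. In fixed dimension, with an $\epsilon$ slack in the number of centers, it is nearly optimal after as many steps as LSDS++ takes to reach a constant ratio.

These results are theoretical. The constants in our proof of Theorem 4.4 grow at least exponentially in $1/\epsilon$, and we report no experiments. Two questions remain open: whether the slack can be removed without increasing the number of steps, and whether Theorem 3.4 holds for the final state of the chain without recentering.
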